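# Minimax estimation in single-index conditional distribution models when the signal is weak or the response is rich

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax risk for the direction of a single index jointly in the sample size $n$, the number of covariates $d$, the Fisher information $I$ and the resolution $k$ of the response. The covariate law is unknown. It has bounded second moments, and its two-dimensional projections dominate a multiple of Lebesgue measure on a disc. The response is categorical, or a real vector observed through unknown increasing transformations. Its conditional density is bounded above and below and Hölder smooth, of order $s\ge2$ in the index. The information is at most of order $I$ at every index value and of order $I$ on average over a central interval, with $I$ below a constant. With $h=I^{1/(2s-2)}$, the risk has order
$$\frac{d}{nI}+\frac{dk}{n^2I^2h^3}$$
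while this quantity is below a small multiple of $h^2/\log(1/h)$. Above a large multiple it has order one. Thus the information bound can fail by a power of $n$, and the index can be estimable when the conditional density is not. We also construct confidence sets that remain valid under independence and attain the optimal size within a factor $\sqrt{\log n}$, without knowing the information or the smoothness, once the displayed rate is below a small multiple of $h^2/\log n$.

*JEL classification:* C13, C14, G22

*Keywords:* conditional density, weak identification, minimax rate, large alphabets, heavy tails.

## 1 Introduction

In a single-index conditional distribution model, a response $Y$ depends on a vector $X$ of $d$ covariates through one linear combination:
$$P(Y\in\cdot\mid X=x)=F(\cdot\mid\theta'x),\tag{1}$$
with both $\theta$ and $F$ unknown. Such a model can detect covariate effects that leave the conditional mean unchanged.

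Härdle et al. (1993) studied the corresponding model for the mean. Delecroix et al. (2003), Hall and Yao (2005) and Ma and Zhu (2013) used the whole conditional distribution. Bolancé, Cao and Guillen (2018) proposed a leave-one-out likelihood with one bandwidth for the index and another for the response, and gave a normal limit with the inverse information as covariance. In this theory the distribution is fixed as $n$ grows. If the information per observation is $I$, it predicts a squared error of order $d/(nI)$, as though $F$ were known.

The application in Bolancé et al. (2018) raises a question that this theory cannot answer. Among their 974 motor insurance policyholders the mean cost is almost flat. The dependence they find lies in the upper quantiles, over short ranges of the index. When dependence is this weak and its shape is unknown, how much of the Fisher information can be used?

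We answer this question in the minimax sense under conditions A1–A5 of Section 2.3. They require a nondegenerate design, a smooth conditional density bounded above and below, and information of order $I$. There are three regimes.

1. For sufficiently strong signals, the order $d/(nI)$ is correct.
2. For weaker signals, or responses with more possible values, the risk decreases like $n^{-2}$ and exceeds $d/(nI)$. The index is still estimable. Yet, in the worst case, no estimator of the conditional density improves appreciably on a constant guess.
3. Past a second threshold, which we locate within a constant factor, the risk jumps to order one. This can happen while $nI/d$ grows as a power of $n$.

The bounds hold in finite samples, with constants free of $n$, $d$, $k$ and $I$. We also give a confidence set whose validity needs no lower bound on the information and no smoothness in the response.

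The closest minimax results for index models are those of Lin et al. (2021). For normal covariates they obtain rates of the form dimension over sample size times signal. Their signal is that of the curve $E(X\mid Y)$, and a stability condition on this curve makes a bounded number of response slices sufficient. Damian et al. (2024) show that about $d$ observations suffice for a fixed link and normal covariates. To our knowledge, the second and third regimes have not been established for (1).

The ingredients have precedents elsewhere. Two-term risks occur in linear problems with many weak instruments (Bekker, 1994; Chao and Swanson, 2005) and in singular subspace estimation (Cai and Zhang, 2018). Mikusheva and Sun (2022) treat robust inference in the former setting. It is well known that dependence can be detected before it can be estimated (Ingster and Suslina, 2003; Berrett et al., 2021), and Paninski (2008) uses coincidences to test hypotheses on large alphabets. Reeves et al. (2019) study a jump in the risk in sparse regression.

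The additional difficulty in (1) is that the unknown function is evaluated at the unknown index, under a design that may be rough. We handle it by reducing each comparison of two directions to a balanced Poisson experiment in their common plane. The use of thin cells is related to Hristache et al. (2001), and the passage from tests to an estimator follows Birgé (2006). The local lower bound combines a random nuisance function with the van Trees inequality, as in Dalalyan et al. (2006).

Section 2 defines the procedures and states the results. Section 3 works out their consequences, and Section 4 concludes. All proofs are in Appendix A.

## 2 The estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from (1), with $d\ge2$ and $|\theta|=1$. Since the sign of $\theta$ is not identified, the distance between unit vectors is taken to be
$$\delta(a,b)=\{1-(a'b)^2\}^{1/2}.$$
We consider two kinds of response.

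**Case C.** $Y\in\{1,\dots,k\}$ with $k\ge2$. Here $\mu$ is the uniform probability on this set and $f(y|t)=kP(Y=y\mid\theta'X=t)$.

**Case R.** $Y=(Q_1(U_1),\dots,Q_q(U_q))$, where the $Q_l$ are unknown strictly increasing functions. Here $\mu$ is Lebesgue measure on $(0,1)^q$ and $f(\cdot|t)$ is the density of $U$ given $\theta'X=t$. The tails of $Y$ may be arbitrarily heavy.

The information at index value $t$ is
$$i(t)=\int\frac{\{\partial_tf(y|t)\}^2}{f(y|t)}\,d\mu(y).$$
Let $s\ge2$ be the smoothness in the index and, in Case R, let $\beta\ge1$ be the smoothness in the response. For $0<I\le1$ put $h=I^{1/(2s-2)}$. In Case R also put $k=h^{-sq/\beta}$. Define
$$\kappa=\frac{nIh^3}{k},\qquad \rho^2=\frac d{nI}\Big(1+\frac1\kappa\Big)=\frac d{nI}+\frac{dk}{n^2I^2h^3}.\tag{2}$$
An $s$-smooth density can carry information $I$ in oscillations of length $h$ and height $h^s$. These fill $k/h$ cells of the index–response space, and $\kappa$ is the squared signal-to-noise ratio in one cell.

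Positive constants $c,C$ may change from line to line. They depend only on $s,\beta,q$ and the constant $A$ of Section 2.3, as do the constants implicit in $\asymp$.

### 2.1 Comparing two directions

Form three disjoint subsamples of size $\lfloor n/3\rfloor$. In Case R, use the empirical quantiles of the third to cut each response coordinate into $m$ classes. This gives $k_1=m^q$ categories. In Case C let $k_1=k$.

Fix unit vectors $a,b$ with $\delta=\delta(a,b)>0$, and a width $h_1$ such that $1/h_1$ is an integer. Let $\ell$ be the largest number at most $\delta/12$ for which $h_1/(9\ell)$ is an integer. Given $w_0\le\ell$, let $w$ be the largest number at most $w_0$ for which $\delta/(4w)$ is an integer. Then
$$\ell\asymp\min(\delta,h_1),\qquad w_0/2\le w\le w_0.$$

Divide $[-1/2,1/2)$ into *bins* of length $h_1$, and each bin into *blocks* of length $3\ell$. For each block, with left endpoint $\tau$, and each of its three thirds $T$, form the *cells*
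$$\{x:\ b'x\in T,\ \ a'x-(a'b)\tau\in[rw,(r+1)w)\},\qquad r=0,\dots,\delta/(4w)-1.$$
We label the cells in two ways.

- The *fine* labelling gives the sign $-$ to cells in the first third of their block and $+$ to cells in the last third of their block.
- The *coarse* labelling gives the sign $-$ to cells in the first third of their bin and $+$ to cells in the last third of their bin.

In either labelling, $G=\delta/(12\ell w)$ cells have each sign.

For each finely labelled cell, draw an independent Poisson number with mean $n/(200AG)$. Keep that many of the observations of the first subsample whose covariates lie in the cell, in order of appearance. Let $N^\pm_{jy}$ count the kept observations with bin $j$, category $y$ and sign $\pm$. Put
$$\lambda=\frac{nh_1}{200Ak_1},\qquad\omega=\min(1,\lambda),\qquad
H(N)=\begin{cases}\sqrt N,&\lambda>1,\\ \min(N,1),&\lambda\le1,\end{cases}$$
and $Z_{jy}=H(N^+_{jy})-H(N^-_{jy})$. Define $V_{jy}$ in the same way from the coarse labelling and the second subsample. The statistic is
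$$D(a,b)=Z'V=\sum_{j,y}Z_{jy}V_{jy}.\tag{3}$$
We say that a *shortage* occurs if some cell has too few observations. In that event we set $D(a,b)=0$ and $V=0$.

The vector $Z$ compares observations that have nearly the same value of $a'X$, so it is nearly centred when $a$ is the true direction. When $b$ is the true direction, the means of $Z$ and $V$ are both aligned with $\partial_tf$. Neither vector has to estimate $\partial_tf$ consistently.

### 2.2 Point and set estimation

**The estimator $\hat\theta_n$.** Take $h_1\asymp h$, $m\asymp h^{-s/\beta}$ and $w_0=\varepsilon\ell$. Let $\mathcal N$ be a maximal $\rho$-separated set of directions. For distinct $a,b\in\mathcal N$, say that $b$ *beats* $a$ if
$$D(a,b)>c_1n\omega\ell h_1I.\tag{4}$$
Let $\hat\theta_n$ minimise over $a\in\mathcal N$ the largest distance from $a$ to a direction that beats it, taken as zero if there is none.

**The confidence set $\mathcal C_n$.** Put $\xi=C_1d\log n$ and $w_0=\min\{\ell,(\xi/n)^{1/2}\}$. Take a maximal $n^{-1/2}$-separated set of directions. Discard its point $a$ if
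$$D(a,b)>C_0\{(\omega\xi)^{1/2}|V|+\xi\}\tag{5}$$
for some other point $b$, some dyadic $h_1\in[1/n,1]$ and, in Case R, some dyadic $m\in[2,\sqrt n]$. Let $\mathcal C_n$ consist of all directions within $n^{-1/2}$ of a remaining point.

The constants are fixed in the proofs. The estimator uses $s$, $\beta$ and $I$, whereas the confidence set uses none of them. In Case R both depend on the responses only through their coordinatewise ranks.

### 2.3 Main results

Fix $A\ge20$. For $r\ge1$, let $[g]_r$ be the Hölder constant, with exponent $r-\lceil r\rceil+1$, of the derivative of $g$ of order $\lceil r\rceil-1$. The conditions are as follows.

**A1:** $E(v'X)^2\le A$ for every unit vector $v$. For every orthonormal pair $v_1,v_2$, the law of $(v_1'X,v_2'X)$ is at least $A^{-1}$ times Lebesgue measure on the unit disc.

**A2:** $A^{-1}\le f\le A$, $f$ is continuously differentiable in $t$, and $i(t)\le A$ for all $t$.

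**A3:** $[f(y|\cdot)]_s\le A$ for all $y$. In Case R, also $[f]_\beta\le A$ as a function of each response coordinate, with the other arguments fixed.

**A4:** $\int_{-1/2}^{1/2}i(t)\,dt\ge I$.

**A5:** $i(t)\le AI$ for all $t$.

Condition A1 imposes no symmetry or smoothness. It holds for standard normal covariates. With an absolute constant $A$, it also holds for nine times any isotropic log-concave vector, because planar isotropic log-concave densities are uniformly bounded below on the disc of radius $1/9$ (Lovász and Vempala, 2007).

Under A1, A4 and A5, the efficient information $E\{i(\theta'X)\operatorname{Var}(X\mid\theta'X)\}$ has eigenvalues between $I/(12A)$ and $A^2I$ on $\theta^\perp$. The classical bound for the squared error therefore has order $d/(nI)$.

Let $\mathcal P(I)$ be the class of models satisfying A1–A5, and put
$$R=\inf_{\hat\theta}\sup_{P\in\mathcal P(I)}E_P\,\delta(\hat\theta,\theta)^2,$$
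where randomised estimators are allowed.

**Theorem 1.** *There is a constant $I_0>0$ such that the following holds in both cases, for all $n$, all $d\ge2$, all $0<I\le I_0$ and, in Case C, all $k\ge2$.*

*(a) $R\ge c\min(1,\rho^2)$.*

*(b) If $\rho^2\le ch^2/\log(1/h)$, then $\sup_{\mathcal P(I)}E\,\delta(\hat\theta_n,\theta)^2\le C\rho^2$. Hence $R\asymp\rho^2$.*

*(c) If $\rho^2\ge Ch^2/\log(1/h)$, then $R\ge c$.*

The next result describes what is lost when $\kappa$ is small. Write $\|\cdot\|_2$ for the $L^2$ norm with respect to $d\mu(y)\,dt$ on $|t|\le1/2$.

**Theorem 2.** *Let $I\le I_0$.*

*(a) For every estimator $\hat f$, even one that is given $\theta$, there is $P\in\mathcal P(I)$ with*
$$E_P\|\hat f-f\|_2^2\ge(1-C\kappa)\|1-f\|_2^2.$$

*(b) Along any sequence with $nI\to\infty$ and $\kappa\to0$, every sequence of estimators satisfies, for each fixed $B>0$,*
$$\inf_{P\in\mathcal P(I)}P\{\delta(\hat\theta,\theta)\le B(nI)^{-1/2}\}\to0.$$

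Regions of the size suggested by the inverse information thus lose all their worst-case coverage. Valid inference is nevertheless possible.

**Theorem 3.** *Under A1 and A2,*
$$P(\theta\in\mathcal C_n)\ge1-C/n,$$
*where $C$ depends only on $A$ and $q$. Suppose that A3 and A4 also hold for some $s\ge2$, $\beta\ge1$ and $0<I\le1$, and that $\rho^2\log n\le ch^2$. Then, with probability at least $1-C/n$,*
$$\sup_{a\in\mathcal C_n}\delta(a,\theta)\le C\rho\sqrt{\log n}.$$

Theorem 3 does not use A5. Its coverage statement includes the case where $X$ and $Y$ are independent.

## 3 Consequences for the analysis of accident costs

Consider a scalar cost and a fixed number of covariates. Take $s=3$ and $\beta=2$, the orders of differentiation in the index and the response used by Bolancé et al. (2018). Condition A3 bounds only the unmixed derivatives. Then $h=I^{1/4}$ and $k=I^{-3/8}$, and Theorem 1 gives Table 1 for large $n$.

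Table 1: Minimax risk for $q=1$, $s=3$, $\beta=2$ and fixed $d$.

| Information per observation | Order of $R$ |
|---|---|
| $n^{-8/17}\le I\le I_0$ | $(nI)^{-1}$ |
| $C(\sqrt{\log n}/n)^{16/29}\le I\le n^{-8/17}$ | $n^{-2}I^{-25/8}$ |
| $I\le c(\sqrt{\log n}/n)^{16/29}$ | $1$ |

Ignoring logarithms, the risk jumps at the last boundary from $n^{-8/29}$ to a constant, although the total information $nI$ is then $n^{13/29}$. Well inside the middle row, the coefficients of the risk score can be estimated consistently while Theorem 2(a) applies to the fitted density. Accurate coefficients alone therefore do not establish that the fine features of a fitted cost distribution are real. These are worst-case statements, and they do not determine the regime of a particular data set.

For a response with $k$ balanced categories and fixed $I\le I_0$, Theorem 1 gives
$$R\asymp\min\Big\{1,\ \frac dn+\frac{dk}{n^2}\Big\}.$$
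Uniformly consistent estimation is possible exactly when $n/(d+\sqrt{dk})\to\infty$. For fixed $d$ this allows any $k=o(n^2)$, including cases where almost no category is ever observed.

## 4 Conclusions

Under A1–A5, the information that can be used for the index has order $nI\kappa/(1+\kappa)$, down to a threshold at which uniformly consistent estimation becomes impossible. The resolution of the response, which does not appear in the classical limit theory, enters both this quantity and the threshold.

The results give orders and not exact constants. Condition A1 excludes dummy covariates, and A2 excludes very unbalanced categories. The procedures search a net whose size is exponential in $d$. We have not determined whether the leave-one-out likelihood itself attains (2).

## Appendix A Proofs of Theorems 1–3

### A.1 The comparison statistic

For the upper bounds we may suppose that $n$ exceeds a large constant.

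In Case R, the marginal density of each $U_l$ lies in $[1/A,A]$. The probabilities of its empirical quantile classes are spacings between uniform order statistics. By the binomial Chernoff bound, for $m\le\sqrt n$ all classes have length between $1/(2Am)$ and $2A/m$ on the scale of $U$, except with probability $Cme^{-cn/m}\le C/n^2$. We condition on a third subsample with this property.

Let $p(y|t)$ be $k_1$ times the conditional probability of category $y$, so that $p=f$ in Case C. Norms of $p$ refer to the uniform probability on the categories. Let $M$ be the Lipschitz constant of $t\mapsto p(\cdot|t)$ in $L^2$, and put
$$J=\|\partial_tp\|_2^2,\qquad J_2=\|\partial_t^2p\|_2^2,\qquad K=k_1/h_1.$$
Note that $J\le M^2$.

**Lemma 1.** *Under A2, $c\le p\le C$ and $M^2\le C\sup_ti(t)$. Suppose that A3 and A4 also hold and, in Case R, that $m\ge C_2h^{-s/\beta}$ with $C_2$ large. Then $J\ge cI$ and $J_2\le CJ/h^2$.*

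*Proof.* The first assertion follows from the bounds on $f$ and on the class lengths, and from Jensen's inequality.

For a function $g$ on a unit interval, $r\ge1$ and $0<\tau\le1$,
$$\|g'\|_{L^2}\le C\tau^{-1}\big(\|g\|_{L^2}+\tau^r[g]_r\big).\tag{6}$$
Indeed, on each interval of length comparable to $\tau$, a Taylor polynomial $P$ approximates $g$ within $C\tau^r[g]_r$, and $P'$ approximates $g'$ within $C\tau^{r-1}[g]_r$. On that interval $\|P'\|_{L^2}\le C\tau^{-1}\|P\|_{L^2}$. Summing squares gives (6).

Apply (6) to $\partial_tf$ and to $\partial_tp$, with $r=s-1$ and $\tau=h$. Since $h^{s-1}=\sqrt I$,
$$\|\partial_t^2f\|_2\le C(L+\sqrt I)/h,\qquad\sqrt{J_2}\le C(\sqrt J+\sqrt I)/h,$$
where $L=\|\partial_tf\|_2\ge\sqrt{I/A}$. It remains to show that $J\ge cL^2$ in Case R.

Let $g$ be the average of $\partial_tf$ over consecutive index intervals of length $\eta$. Choose $\eta\asymp h$ small enough that
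$$\|g-\partial_tf\|_2\le\eta\|\partial_t^2f\|_2\le L/4.$$
Since $g$ is a difference quotient of $f$, it has $[g]_\beta\le2A/\eta$ in each response coordinate. Inequality (6), with $r=\beta$ and $\tau=h^{s/\beta}$, gives $\|\partial_{y_l}g\|_2\le CLh^{-s/\beta}$.

Let $\Pi$ average over each response category. The Poincaré inequality on rectangles gives
$$\|g-\Pi g\|_2\le CLh^{-s/\beta}/m\le L/4$$
for large $C_2$. Hence $\|\Pi\partial_tf\|_2\ge L/2$. All categories have volume of order $1/k_1$, so $J\asymp\|\Pi\partial_tf\|_2^2\ge L^2/4$. ⊠

Write $a=(a'b)b+\delta v$, with $v$ a unit vector orthogonal to $b$. In the coordinates $(b'x,v'x)$, each cell is a parallelogram in $[-1/2,1/2]^2$ of area $\ell w/\delta=1/(12G)$. By A1,
$$P(X\in\text{cell})\ge1/(12AG).\tag{7}$$
The expected number of available observations in a cell is therefore at least four times the Poisson mean. Chernoff bounds give
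$$P(\text{shortage})\le8Ge^{-cn/G}.\tag{8}$$

Imagine that the first two subsamples are continued indefinitely. From now on $Z$, $V$ and $D$ are computed from these continued samples. They agree with the actual statistics when there is no shortage.

The counts $N^\pm_{jy}$ are now independent Poisson variables with means $\lambda\bar p^\pm_{jy}$. Here $\bar p^\pm_{jy}$ is the unweighted average of $E\{p(y|\theta'X)\mid X\in\text{cell}\}$ over the cells with bin $j$ and sign $\pm$. The same description holds for $V$, which is independent of $Z$.

**Lemma 2.** *Assume A1 and A2.*

*(a) If $\delta(\theta,a)\le\gamma$, then*
$$|EZ|\le C\sqrt{n\omega}\,M(w+\gamma),\qquad|EV|\le C\sqrt{n\omega}\,M(h_1+\gamma).$$

*(b) Assume also A3. There is $c_0>0$ such that, if $\delta(\theta,b)\le\gamma$, $h_1^2J_2\le c_0^2J$ and $M\gamma\le c_0\ell\sqrt J$, then*
$$|EZ|\le C\ell\sqrt{n\omega J},\qquad|EV|\le Ch_1\sqrt{n\omega J},\qquad(EZ)'EV\ge cn\omega\ell h_1J.$$

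*Proof.* If $N$ is Poisson with mean $\nu$, the derivative of $EH(N)$ in $\nu$ is $E\{H(N+1)-H(N)\}$. For $H(N)=\min(N,1)$ this equals $e^{-\nu}$. For $H(N)=\sqrt N$ it lies between $\frac12(1+\nu)^{-1/2}$ and $\nu^{-1/2}$, by Jensen's inequality. All the means have order $\lambda$, and $\lambda K\asymp n$. The mean value theorem yields
$$EZ_{jy}=\zeta_{jy}\sqrt{n\omega/K}\,(\bar p^+_{jy}-\bar p^-_{jy}),\qquad c\le\zeta_{jy}\le C,\tag{9}$$
and likewise for $V$. For an array $z$, write $|z|_*^2=K^{-1}\sum_{j,y}z_{jy}^2$.

Let $u=a$ in part (a) and $u=b$ in part (b). Reflecting $\theta$ and the link if necessary, we have $|\theta-u|\le\sqrt2\gamma$. Replace $p(y|\theta'X)$ by $p(y|u'X)$ in the definition of $\bar p^\pm$. By Jensen's inequality, (7) and A1, the squared $|\cdot|_*$ norm of the change is at most
$$\frac{M^2}G\sum_{\text{cells}}E[\{(\theta-u)'X\}^2\mid X\in\text{cell}]\le CM^2\gamma^2.\tag{10}$$

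Next match the cells of opposite signs. For $Z$, match cells with the same block and the same $r$. Between points of matched cells, $a'x$ changes by at most $w$, and $b'x$ increases by an amount in $[\ell,3\ell]$. For $V$, match cells with the same $r$ whose index intervals differ by a shift of $2h_1/3$. Then $a'x$ changes by at most $h_1$, and $b'x$ increases by an amount in $[h_1/3,h_1]$. Part (a) follows from this matching, (9) and (10).

For (b), let $g_{jy}$ be the mean of $\partial_tp(y|\cdot)$ over bin $j$, and let $o_{jy}$ be the integral of $|\partial_t^2p(y|\cdot)|$ over that bin. Then $|\partial_tp-g_{jy}|\le o_{jy}$ on the bin, and $|o|_*\le h_1\sqrt{J_2}\le c_0\sqrt J$. In particular,
$$(1-c_0)\sqrt J\le|g|_*\le\sqrt J.$$
The matching and (10) give, for $Z$,
$$\bar p^+_{jy}-\bar p^-_{jy}=\Delta_jg_{jy}+e_{jy},\qquad\Delta_j\in[\ell,3\ell],\qquad|e|_*\le Cc_0\ell\sqrt J.$$
For $V$ the same holds with $\Delta_j\in[h_1/3,h_1]$ and $|e|_*\le Cc_0h_1\sqrt J$. The two norm bounds follow from (9).

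In $(EZ)'EV$, the products of the main terms are nonnegative and sum to at least $cn\omega\ell h_1J$. By the Cauchy–Schwarz inequality, the other terms total at most $Cc_0n\omega\ell h_1J$ in absolute value. Taking $c_0$ small completes the proof. ⊠

Define the increasing function
$$\mathcal E(z)=\frac{(nzh_1)^2}{K+nzh_1^2}\le nz.$$
When $h_1\asymp h$ and $k_1\asymp k$, we have $\mathcal E(I)\asymp d/\rho^2$.

**Lemma 3.** *Assume A1 and A2, and let $\xi>0$. With probability at least $1-Ce^{-\xi}$,*
$$\begin{aligned}
|(Z-EZ)'V|&\le C(\sqrt{\omega\xi}\,|V|+\xi),\\
|(EZ)'(V-EV)|&\le C(\sqrt{\omega\xi}\,|EZ|+\xi),\\
|V|&\le|EV|+C(\sqrt{\omega K}+\sqrt\xi).
\end{aligned}\tag{11}$$
*Suppose further that $0<z\le C$, $0<\varepsilon\le1$, $|EZ|+|EV|\le Ch_1\sqrt{n\omega z}$ and $\xi\le\varepsilon^2\ell^2\mathcal E(z)$. Then, on the same event,*
$$|D-(EZ)'EV|+\sqrt{\omega\xi}\,|V|+\xi\le C\varepsilon n\omega\ell h_1z.\tag{12}$$

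*Proof.* Both vectors have $K$ independent coordinates.

Suppose that $\lambda>1$. The Poisson Chernoff bound gives $P(|\sqrt N-\sqrt{EN}|\ge r)\le2e^{-r^2}$, so the centred coordinates are uniformly sub-Gaussian. The first two bounds in (11) follow, the first after conditioning on $V$. Bernstein's inequality for the squared coordinates gives the third.

If $\lambda\le1$, the coordinates take values in $\{-1,0,1\}$ and have second moments at most $C\omega$. All three bounds then follow from Bernstein's inequality for bounded variables.

Under the further assumptions, (11) bounds the left side of (12) by
$$C\{\omega\sqrt{\xi(K+nzh_1^2)}+\xi\}.$$
The first term in braces is at most $\varepsilon n\omega\ell h_1z$. For the second, use $\ell\le h_1$, $zh_1^2\le C$ and $\omega\asymp\min(1,n/K)$ to get
$$\xi\le\varepsilon^2\ell^2nz\min(1,nzh_1^2/K)\le C\varepsilon^2n\omega\ell h_1z.$$
This proves (12). ⊠

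### A.2 Upper bounds

**Proof of Theorem 1(b).** The hypothesis makes $nh^{2s}=nIh^2$ larger than any prescribed constant. We can therefore take $m=\lceil C_2h^{-s/\beta}\rceil\le\sqrt n$ in Case R. By Lemma 1 and A5, $J\asymp I$ and $M\le C\sqrt I$. Choose $h_1\asymp h$ with $h_1^2J_2\le c_0^2J$ throughout the class. Choose $c_1$ so that the lower bound in Lemma 2(b) is at least twice the threshold in (4).

Fix a small $\varepsilon$, and let $a_0\in\mathcal N$ satisfy $\delta(a_0,\theta)\le\rho$. Consider $b\in\mathcal N$ with $\delta=\delta(a_0,b)\ge C_3\rho$. If $C_3$ is large and the constant in the hypothesis is small, then $\rho\le\varepsilon\ell$.

By Lemma 2(a), $|ED(a_0,b)|\le C\varepsilon n\omega\ell h_1I$. By Lemma 2(b), $ED(b,a_0)\ge2c_1n\omega\ell h_1I$. For both statistics, (12) applies with $z=I$ and $\xi=\varepsilon^2\ell^2\mathcal E(I)$. Thus, for small $\varepsilon$, $a_0$ beats $b$ and $b$ does not beat $a_0$, unless there is a shortage or an event of probability $Ce^{-\xi}$ occurs.

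To bound the probability of a shortage, note that
$$G\le C\delta/\ell^2\le C\max(1/\delta,1/h^2)\le C\sqrt n,$$
because $\delta\ge\rho\ge n^{-1/2}$ and $h^{-2}\le h^{-s}\le\sqrt n$. Also $n/G\ge cn\ell^2\ge c\xi$. Hence (8) is at most $Ce^{-c\xi}$. Altogether, the two comparisons between $a_0$ and $b$ fail with probability at most
$$C\exp\{-cd\min(\delta,h)^2/\rho^2\}.\tag{13}$$

Let $r\ge C_3\rho$. Suppose that the comparisons succeed for all $b$ at distance at least $r$ from $a_0$. Then the criterion defining $\hat\theta_n$ is below $r$ at $a_0$ and at least $r$ at every such $b$. So $\delta(\hat\theta_n,a_0)<r$.

By volume comparison, at most $(Cu/\rho)^d$ points of $\mathcal N$ lie within distance $u\ge\rho$ of $a_0$. For large $C_3$, half of the exponent in (13) absorbs this count on each dyadic shell of radius between $C_3\rho$ and $h$. There are at most $(C/\rho)^d$ remaining points. Their count is also absorbed, because the hypothesis makes
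$$\log(C/\rho)=\log(1/h)+\log(Ch/\rho)$$
at most a small multiple of $h^2/\rho^2$. Therefore
$$P\{\delta(\hat\theta_n,a_0)\ge r\}\le C\exp\{-c\min(r,h)^2/\rho^2\}.$$

Integrating gives $E\,\delta(\hat\theta_n,\theta)^2\le C\rho^2+Ce^{-ch^2/\rho^2}$. By the hypothesis again,
$$e^{-ch^2/\rho^2}\le h^2e^{-ch^2/(2\rho^2)}\le C\rho^2.$$
The exceptional third subsamples contribute at most $C/n^2\le C\rho^2$. ⊠

**Proof of Theorem 3.** Let $a_0$ be a point of the net within $n^{-1/2}$ of $\theta$. At most $C(C\sqrt n)^d\log^2n$ of the tests (5) involve $a_0$. For a large absolute constant $C_1$, events of probability $Ce^{-\xi}$ for each of these tests have total probability at most $C/n$. The same bound covers the exceptional third subsamples for all dyadic $m$.

For a test of $a=a_0$, Lemmas 1 and 2(a) give $|EZ|\le C\sqrt{\omega\xi}$. The first bound in (11) and the Cauchy–Schwarz inequality then give
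$$D\le C(\sqrt{\omega\xi}\,|V|+\xi).$$
This constant depends only on $A$ and $q$, and we take it as $C_0$. A shortage never causes a rejection. This proves the coverage statement.

For the second statement, choose dyadic $h_1\asymp h$ and $m\asymp h^{-s/\beta}$ such that Lemma 1 applies and $h_1^2J_2\le c_0^2J$. They lie in the permitted ranges because $nh^{2s}$ is large. Fix a small $\varepsilon$, and let $a$ be a net point with $\delta(a,a_0)\ge C\rho\sqrt{\log n}$. Since $J\ge cI$, suitable constants in the theorem ensure that
$$\xi\le\varepsilon^2\ell^2\mathcal E(J)\le\varepsilon^2\ell^2nJ.\tag{14}$$
In particular $Mn^{-1/2}\le c_0\ell\sqrt J$, so Lemma 2(b) applies with $b=a_0$. Together with (12) for $z=J$, it shows that (5) holds for the continued samples with probability at least $1-Ce^{-\xi}$.

Since $J\le C$, (14) also gives $w\asymp\sqrt{\xi/n}$. As $G\le C/(h_1w)$,
$$n/G\ge ch_1\sqrt{n\xi}\ge c\xi/\varepsilon.$$
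For small $\varepsilon$, (8) is therefore at most $8ne^{-2\xi}\le8e^{-\xi}$. All such $a$ are thus discarded, except with probability $C/n$. The result follows because $n^{-1/2}\le\rho$. ⊠

### A.3 Lower bounds

Let $X$ be standard normal and, in Case R, let $Y=U$. Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with
$$\int\psi=0,\qquad|\psi|\le1,\qquad\sup\psi'^2\le2\int\psi'^2.$$
A smoothed zigzag that is odd about $1/2$ has these properties. For $1/\eta$ an integer, let
$$\psi_j(t)=\psi\{(t+1/2)/\eta-j\},\qquad0\le j<1/\eta.$$

We also use functions $\varphi_1,\dots,\varphi_{k'}$ of the response.

- In Case C, take $k'=\lfloor k/2\rfloor$ and $\varphi_l=1_{\{2l-1\}}-1_{\{2l\}}$.
- In Case R, take $k'=m^q$ and use products of rescaled copies of $\psi$ on the cubes of side $1/m$.

The $\varphi_l$ have mean zero, are bounded by one, and have disjoint supports of measure at most $1/k'$. Their norms are equal, and $c_\varphi=\sum_l\int\varphi_l^2\,d\mu\asymp1$.

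For an array $\sigma$ of $K'=k'/\eta$ signs, put
$$f_\sigma(y|t)=1+\alpha\sum_{j,l}\sigma_{jl}\psi_j(t)\varphi_l(y),\qquad\alpha^2=\frac{3I\eta^2}{2c_\varphi\int\psi'^2}.$$
The seminorms in A3 are at most $C\alpha\eta^{-s}\le C(h/\eta)^{s-1}$ and $C\alpha m^\beta$. Choose $\eta\asymp h$ large enough, and then $m\asymp h^{-s/\beta}$ small enough, that A3 holds.

For small $I_0$ we have $\alpha\le1/2$, so $1/2\le f_\sigma\le3/2$. Then A4 holds and $i(t)\le6I$. All these models therefore belong to $\mathcal P(I)$, and
$$\alpha^2\asymp Ih^2,\qquad K'\asymp k/h,\qquad n\alpha^2/K'\asymp\kappa.\tag{15}$$
Let $P_\theta$ be the law of the sample when the signs are independent and uniform.

**Lemma 4.** *Given $\theta$ and any fixed subset of the observations, the posterior mean $\hat\sigma_{jl}$ satisfies $E\hat\sigma_{jl}^2\le C\min(1,\kappa)$. The Fisher information of $P_\theta$ along any unit-speed great circle is at most*
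$$CnI\min(1,\kappa)\asymp d/\rho^2.$$

*Proof.* Write $T_i=\theta'X_i$ and $e_i=\alpha\psi_j(T_i)\varphi_l(Y_i)$. The likelihood factorises over the pairs $(j,l)$, so
$$\hat\sigma_{jl}=\tanh\Big(\sum_i\operatorname{artanh}e_i\Big).$$
Given $\sigma$, the summands are independent, with second moments at most $C\alpha^2/K'$. Their means obey the same bound in absolute value. Indeed, $\varphi_l$ has mean zero under $\mu$, and $|(1\pm e)\operatorname{artanh}e-e|\le Ce^2$ for $|e|\le1/2$. By (15),
$$E\hat\sigma_{jl}^2\le\min\{1,C(\kappa+\kappa^2)\}\le C\min(1,\kappa).$$

The score of $P_\theta$ in a unit direction $v\perp\theta$ is $\sum_i(v'X_i)S_i$, where
$$S_i=\frac{\alpha\sum_{j,l}\hat\sigma^{-i}_{jl}\,\psi_j'(T_i)\varphi_l(Y_i)}{1+\alpha\sum_{j,l}\hat\sigma^{-i}_{jl}\,\psi_j(T_i)\varphi_l(Y_i)}$$
and $\hat\sigma^{-i}$ omits observation $i$. The variables $v'X_i$ are independent standard normals, independent of all the pairs $(T_i,Y_i)$. The information is therefore $nES_1^2$.

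The denominator of $S_1$ is at least $1/2$, and at most one term of its numerator is nonzero. Given $\sigma$ and the other observations, $(T_1,Y_1)$ lies in the support of any specified $\psi_j\varphi_l$ with probability at most $1/K'$. Hence
$$ES_1^2\le C(\alpha/\eta)^2\max_{j,l}E(\hat\sigma^{-1}_{jl})^2\le CI\min(1,\kappa).$$
This proves the lemma. ⊠

**Proof of Theorem 1(a).** Put $\theta(u)=((1-|u|^2)^{1/2},u)$ for $u$ in the cube $[-1/(2\sqrt d),1/(2\sqrt d)]^{d-1}$. On this cube $\delta\{\theta(u),\theta(\tilde u)\}\asymp|u-\tilde u|$. By Lemma 4, the information for each coordinate of $u$ is at most $Cd/\rho^2$.

Give the coordinates independent squared-cosine priors vanishing at the endpoints. Each prior has information at most $Cd$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of a coordinate below by the reciprocal of the sum of its average model information and its prior information. Thus
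$$E|\hat u-u|^2\ge\frac{d-1}{Cd/\rho^2+Cd}\ge c\min(1,\rho^2).$$
Given $\hat\theta$, let $\theta(\hat u)$ be the nearest direction in this family. Then $|\hat u-u|\le C\delta\{\hat\theta,\theta(u)\}$. The maximum risk is at least the Bayes risk, which proves (a). ⊠

**Proof of Theorem 2.** The functions $\psi_j\varphi_l$ are orthogonal, so $\|1-f_\sigma\|_2$ does not depend on $\sigma$. The Bayes estimator of $f_\sigma$ replaces each sign by its posterior mean. Its Bayes risk is at least
$$\big(1-\max_{j,l}E\hat\sigma_{jl}^2\big)\|1-f_\sigma\|_2^2.$$
Lemma 4 gives (a).

For (b), fix $N$ and take directions $\theta_1,\dots,\theta_N$ on a great circle, at successive angles $3B(nI)^{-1/2}$. For large $n$, the events $\{\delta(\hat\theta,\theta_r)\le B(nI)^{-1/2}\}$ are disjoint.

The Hellinger distance along a path is at most the integral of the square root of the information. By Lemma 4, the laws $P_{\theta_r}$ are therefore within $CNB\sqrt\kappa\to0$ of each other in total variation. So one of the events has probability at most $1/N+o(1)$ under its own mixture, and hence under one component of that mixture. Let $N\to\infty$. ⊠

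**Proof of Theorem 1(c).** Put $\Lambda=dh^2/\rho^2$. By (15),
$$\Lambda\asymp\min\{n\alpha^2,(n\alpha^2)^2/K'\}.$$
The hypothesis says that $\Lambda$ is at most a small multiple of $d\log(1/h)$. Let $P_0$ be the law of the sample when $X$ is standard normal and $f=1$, and put $L_\theta=dP_\theta/dP_0$.

Fix $\theta,\tilde\theta$ at distance $\delta>0$. Write $T=\theta'X$, $\tilde T=\tilde\theta'X$ and $\Gamma_{jj'}=E\{\psi_j(T)\psi_{j'}(\tilde T)\}$. We claim that
$$\|\Gamma\|_{\rm op}\le\eta\vartheta,\qquad\text{where }\vartheta=\min(1,\eta/\delta).\tag{16}$$
Let $W=\sum_jz_j\psi_j$ and $\tilde W=\sum_j\tilde z_j\psi_j$, with $|z|=|\tilde z|=1$. Both $EW(T)^2$ and $E\tilde W(\tilde T)^2$ are at most $\eta$, which gives the bound $\eta$.

Since $\int\psi=0$, the primitive $\Psi(t)=\int_{-\infty}^tW$ satisfies $E\Psi(T)^2\le\eta^3$. Write $T=(\theta'\tilde\theta)\tilde T+\delta g$, with $g$ standard normal and independent of $\tilde T$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
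$$|E\{W(T)\tilde W(\tilde T)\}|=\delta^{-1}|E\{\Psi(T)\,g\,\tilde W(\tilde T)\}|\le\eta^2/\delta.$$
This proves (16).

Let $\mathbf B$ be the block diagonal matrix with $k'$ blocks $(n\alpha^2c_\varphi/k')\Gamma$. By (16), $\|\mathbf B\|_{\rm op}\le n\alpha^2\vartheta/K'$. The $\varphi_l$ are centred and orthogonal, so for independent sign arrays $\sigma,\tilde\sigma$,
$$E_0(L_\theta L_{\tilde\theta})=E(1+\sigma'\mathbf B\tilde\sigma/n)^n\le Ee^{\sigma'\mathbf B\tilde\sigma}.$$
The last expectation is at most $\exp(K'\|\mathbf B\|_{\rm op})$. Averaging first over $\tilde\sigma$ shows that it is also at most $\exp(K'\|\mathbf B\|_{\rm op}^2/2)$. Hence
$$E_0(L_\theta L_{\tilde\theta})\le e^{C\Lambda\vartheta}.\tag{17}$$

Let $\bar P$ be the average of $P_\theta$ over a spherical cap of Euclidean radius $1/20$. Two independent uniform points of this cap are within distance $\sqrt\eta$ with probability at most $(C\sqrt\eta)^{d-1}$. Otherwise $\vartheta\le\sqrt\eta$. By (17),
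$$1+\chi^2(\bar P,P_0)\le(C\sqrt\eta)^{d-1}e^{C\Lambda}+e^{C\Lambda\sqrt\eta}.$$
If $I_0$ is small and the constant in the hypothesis is large, the first term is at most $\eta^{1/6}$. Decreasing $I_0$ again if necessary,
$$\mathrm{KL}(\bar P,P_0)\le\log\{1+\chi^2(\bar P,P_0)\}\le\eta^{1/6}+Cd\sqrt\eta\log(1/h)\le\tfrac14(d-1)\log4.$$

A $\delta$-ball of radius $1/4$ has uniform measure at most $4^{-(d-1)}$. So there are $N\ge4^{d-1}$ directions at mutual distance at least $1/4$. Choose one of them uniformly, and draw the sample from the mixture $\bar P$ centred at it.

The mutual information between the chosen centre and the sample is at most the Kullback–Leibler bound above. By Fano's inequality, every rule misidentifies the centre with probability at least
$$1-\frac{\frac14(d-1)\log4+\log2}{\log N}\ge\frac14.$$
An estimate within $1/20$ of $\theta$ would identify the centre. Therefore $R\ge\frac14\cdot20^{-2}$. ⊠
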